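# The Price of Resilience: Asynchronous Decentralized Learning with Undetectable Crashes

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning is meant to have no single point of failure, and asynchronous methods are meant to need no bound on delays. We determine the cost of having both, for smooth non-convex losses and heterogeneous data. Let $N$ be the number of steps gradient descent needs to reach gradient norm $\varepsilon$, let $s$ be the heterogeneity in units of $\varepsilon$, and let $\sigma^2$ be the gradient variance.

On a complete graph with $V\ge s^2$ nodes, tolerating $E$ crashes costs $\tilde\Theta(N(E+s))$ messages, for $E$ up to nearly the largest feasible value. The number of gradients is larger by $\tilde\Theta(N\sigma^2/\varepsilon^2)$ if delays cannot depend on the samples, and by $\tilde\Theta(N(E+1)\sigma^2/\varepsilon^2)$ if they can. These costs are paid even in runs where no node crashes.

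On a general graph, the message cost is governed by the length of routes that overload no node. We prove upper and lower bounds in terms of this length on every graph. The lower bounds cover all zero-respecting algorithms, with messages of any size.

## 1 Introduction

Decentralized learning removes the server so that no single machine can stop training. Its two main families carry different amounts of redundancy. In gossip, every node keeps a model and exchanges it with its neighbors. In random walk-based learning, a few models travel through the graph, which is cheaper but leaves few copies.

Gholami and Seferoglu [1] compare the two families without assuming any bound on delays. They also analyze their Multi-Walk algorithm under $E$ failures of its mixing node. That analysis assumes that heartbeats reveal each failure, that no walk is lost, and that the objective is unchanged. With unbounded delays, however, a missing heartbeat cannot distinguish a crashed node from a slow one. A single undetected crash then eventually absorbs every walk.

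We ask how much computation and communication any algorithm must spend to survive $E$ undetectable crashes. Our contributions are the following.

**Quorum averaging with near-linear communication.** The standard way to tolerate crashes without clocks is for $n$ nodes to send their vectors to one another and average those that arrive first. This takes $n^2$ messages. We give a deterministic protocol with $n\log_2^3 n$ messages, each carrying one vector, in which most nodes obtain such an average.

**Design and analysis of Braid.** We combine this protocol with nested variance reduction. The resulting algorithm, Braid, has no leader, timeout or failure detector, and it accounts for the data lost with crashed nodes. The costs of resilience and of heterogeneity add instead of multiplying.

**Matching lower bounds.** Each step of progress must cross the network $\Omega(E+1)$ times. If delays can depend on the samples, each step must also be discovered $E+1$ times. With identical data, no algorithm then computes asymptotically less than $E+1$ independent runs of SGD.

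**The role of topology.** One routing parameter governs both bounds. The dependence on $E$ is tight up to logarithms on all vertex-transitive graphs. On every graph, Braid competes with the best algorithm for somewhat larger values of $E$ and $s$.

## 2 Related Work

Asynchronous gossip is analyzed in [1–3] without adversarial crashes. Lost walks can be replaced by rules based on the time since a walk was last seen [4, 5], and a departing node can be compensated for if it sends a final message [6]. Gradient coding [7] tolerates stragglers but needs a reliable server. The closest algorithms are those of Attiya and Schiller [8] and El-Mhamdi et al. [9]. They are fully asynchronous and use all-to-all rounds of $\Theta(V^2)$ messages. They also guarantee more in other respects: all correct nodes output nearby models, and [9] tolerates Byzantine nodes.

Lower bounds for non-convex optimization use the zero-chains of [10, 11]. Decentralized versions [12–15] treat networks without crashes. Our hard instance follows this method, including the random gating of [11]. Spreading a link over many nodes, to keep each loss smooth, is related to the construction of Peng, Tang and Jia [16]. The effect of discarding rare samples is familiar from robust aggregation [17].

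We also borrow from distributed computing. The indistinguishability of slow and crashed nodes underlies [18, 19]. Butterflies that work for almost all nodes appear in [20], approximate agreement by averaging in [21], and reports at geometric thresholds in [22]. The estimator in Braid is nested variance reduction [23] with the normalized steps of [24]. Appendix D uses the duality and region growing of Leighton and Rao [25].

## 3 Setup and Algorithm Design

The nodes of a connected graph $G$ with $V\ge2$ nodes minimize $f=\frac1V\sum_v f_v$, starting from $x_0=0$. Node $v$ has a stochastic gradient oracle for $f_v$, with fresh randomness in each call. A *message* is one transmission over one edge. Appendix A lists the notation.

**Asynchrony and crashes.** Nodes have no clocks. A run is a sequence of events, each a send, a receipt or an oracle call, and a scheduler chooses their order adaptively. Up to $E$ *faulty* nodes may stop at any time. Every pending action of a non-faulty node must eventually occur, and every message between non-faulty nodes must eventually arrive.

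A *blind* scheduler sees which events have occurred, but no vectors or samples. A *full-information* scheduler sees the entire past, which covers computation times that depend on the sample drawn.

An algorithm is *$E$-resilient* against a class of schedulers if the following holds for every instance and every scheduler in the class. With probability at least $0.9$, some non-faulty node eventually holds a point with $\|\nabla f(x)\|\le\varepsilon$. Here $f$ includes the losses of the faulty nodes.

**Routings.** A routing assigns to each pair $(u,v)$ a random $u$–$v$ path, and may instead *drop* the pair. It is a *$(D,\varphi,\delta)$-routing* if, for independent uniform $u$ and $v$:

- the expected number of nodes on the path is at most $D$, with a drop counted as $0$;
- each node lies on the path with probability at most $\varphi$;
- the pair is dropped with probability at most $\delta$.

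Let $D(G;\varphi,\delta)$ be the least such $D$, or $\infty$ if there is none.

### 3.1 Sparse Quorum Averaging

Consider $n=2^h$ *slots* linked as a hypercube. Each slot may receive one input vector at some time. Slot $i$ runs gates $(i,0),\dots,(i,h)$. For $k\ge1$, the children of $(i,k)$ are $(i,k-1)$ and $(i\oplus2^{k-1},k-1)$, so gate $(i,k)$ covers a subcube $Q(i,k)$ of $2^k$ slots. It holds a pair $(\mu,z)$, where $z$ is a sum of inputs from $Q(i,k)$ and $\mu$ counts the inputs missing from that sum.

**Algorithm 1: Average$(n,B)$, for $0<B<n$.**

1. Gate $(i,0)$ holds $(1,0)$ until the input $y_i$ arrives, and $(0,y_i)$ afterwards.
2. For $k\ge1$, gate $(i,k)$ keeps, for each child, the report with the smallest $\mu$ received so far, initially $(2^{k-1},0)$. It holds the sum of these two reports.
3. For $k<h$, whenever $(1+1/h)\mu<\mu_{\rm last}$, the gate reports its pair to both parents and sets $\mu_{\rm last}=\mu$. Initially $\mu_{\rm last}=2^k$.
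4. The first time gate $(i,h)$ has $\mu\le B$, slot $i$ outputs $z/(n-\mu)$.

No gate waits for a particular child. Reports track the number of *missing* inputs, so a few reports can certify that almost nothing is missing. We call Average *loose* when $B=n/4$.

### 3.2 Braid Algorithm

Braid uses nested hypercubes $j=0,\dots,J$, where cube $j$ consists of the first $n_j=2^jn_0$ slots. Cube $0$ is the *core*. Before training, each slot is hosted at an independent uniform node, and each cube link receives a path from the routing. The scheduler may know these choices.

The *level* $j(t)$ of step $t$ is the largest $j\le J$ such that $2^j$ divides $t$. If $j(t)<J$, the *parent* of $t$ is $t'=t-2^{j(t)}$. A *state* for step $t$ consists of a copy of $x_t$ and copies of $(x_u,g_u)$ for the at most $J$ ancestors $u$ of $t$. Every ancestor of $t+1$ is $t$ or an ancestor of $t$. Initially, each core slot holds $x_0$.

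**Algorithm 2: Step $t\in\{0,\dots,T-1\}$ of Braid, on cube $j=j(t)$.**

1. Each core slot $c$ forwards its state along a spanning tree of the subcube $\{i: i\equiv c \bmod n_0\}$. The states enter a loose Average.
2. A slot $i$ that obtains an output privately draws a uniform node $v_{t,i}$ and a path to it, and sends a request along that path.
3. The sampled node replies using mini-batch gradients $\widehat\nabla$ of size $m_j$. The slot sets
$$g_t=\begin{cases}\widehat\nabla f_{v_{t,i}}(x_t)&\text{if } j=J,\\ g_{t'}+\widehat\nabla f_{v_{t,i}}(x_t)-\widehat\nabla f_{v_{t,i}}(x_{t'})&\text{if } j<J.\end{cases}$$
4. The states, together with $g_t$, enter Average$(n_j,B_j)$.
5. A slot that obtains an output sets $x_{t+1}=x_t-\rho\, g_t/\|g_t\|$, with $0/0=0$.
6. The new states pass through $q$ successive loose Averages. The core slots keep their outputs.

A slot executes each line when the data for it arrive. It takes part in later calls even if it missed earlier ones. The parameters are set in Appendix B.

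## 4 Convergence Analysis

We use the assumptions of [1] on the losses.

1. **Smooth local loss.** Each $\nabla f_v$ is $L$-Lipschitz, and $f(x_0)-\inf f\le F$.
2. **Bounded local variance.** Stochastic gradients are unbiased, with variance at most $\sigma^2$.
3. **Bounded diversity.** $\|\nabla f_v(x)-\nabla f(x)\|\le\zeta$ for all $v$ and $x$.

Put
$$N=\frac{LF}{\varepsilon^2},\qquad s=\frac\zeta\varepsilon,\qquad \Lambda=\log_2(4VNs).$$
Throughout, $1\le s\le N$ and $E<V$. The letters $c,C$ denote positive absolute constants, and a tilde hides powers of $\Lambda$.

**Theorem 4.1 (Braid).** *Suppose $G$ has a $(D,\varphi,\delta)$-routing with $(E\varphi+\delta)s\le c/\Lambda^3$. Then Braid is $E$-resilient. More precisely, with probability at least $0.9$, a non-faulty node obtains a copy of $x_t$ for every $t\le T=\lceil32N\rceil$, and*
$$\frac1T\sum_{t<T}\ \max_{\text{copies }x\text{ of }x_t}\|\nabla f(x)\|\le\varepsilon .$$
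*It sends $\tilde O(N(E+s)D)$ messages in expectation, each carrying $O(\Lambda)$ vectors. The number of stochastic gradients is*
$$\tilde O\Big(N(E+s)+\frac{N\sigma^2}{\varepsilon^2}\Big)\quad\text{or}\quad \tilde O\Big(N(E+s)+\frac{N(E+1)\sigma^2}{\varepsilon^2}\Big),$$
*when the batch sizes are set for blind or for full-information schedulers, respectively.*

*Proof.* See Appendix B. ∎

A node *knows* a coordinate once it is non-zero in a gradient the node computed or in a vector it received. An algorithm is *zero-respecting* if every vector that a node queries, sends or holds is supported on coordinates it knows. This standard class [10, 12–14] contains Multi-Walk, Asynchronous Gossip and Braid.

**Theorem 4.2 (Lower bounds).** *Let $s\ge C$, and let a zero-respecting algorithm be $E$-resilient on $G$ against blind schedulers. For each item below there are an instance and a scheduler under which, with probability at least $0.8$, no node crashes and the algorithm uses at least:*

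**(a)** *$cN(E+1+\sigma^2/\varepsilon^2)$ gradients;*

**(b)** *$cN(E+1)\sigma^2/\varepsilon^2$ gradients, if it is also resilient against full-information schedulers;*

**(c)** *$cN\min\{s,\sqrt V\}$ gradients, and as many messages;*

**(d)** *for any $\delta$ with $\max\{C/s,4/V\}\le\delta\le1$,*
$$cN(E+1)\max\Big\{1,\ \frac{\delta}{\log_2V}\,D\Big(G;\frac{128\log_2V}{E+1},\delta\Big)\Big\}\quad\text{messages.}$$

*The scheduler is blind except in (b). In (a) and (b), all nodes have the same loss. Moreover, $E<CV/s$, and the routing length in (d) is finite.*

*Proof.* See Appendices C and D. ∎

### 4.1 Cost w.r.t. gradient computations

For $C\le s\le\sqrt V$, the gradient bounds match up to logarithms whenever Theorem 4.1 applies.

**Table 1.** Optimal number of stochastic gradients, up to logarithms.

| Scheduler | Gradients |
|---|---|
| Blind | $N\,(s+E+\sigma^2/\varepsilon^2)$ |
| Full-information | $N\,(s+E+(E+1)\sigma^2/\varepsilon^2)$ |

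**Impact of sample-dependent delays.** The useful part of a gradient may come from rare samples. A scheduler can hold back the first $E$ nodes that draw one, and the algorithm cannot wait for them because they may have crashed. The scheduler later releases them, so its budget of $E$ is available again at the next step.

### 4.2 Cost w.r.t. transmitted messages

**Corollary 4.3.** *For $V\ge16$ and $C\le s\le\sqrt V$, the bounds in Table 2 hold.*

*Proof.* See Appendix E. ∎

**Table 2.** Number of crashes and message cost.

| Topology | Braid tolerates | Impossible beyond | Lower bound | Braid |
|---|---|---|---|---|
| Complete | $\tilde\Omega(V/s)$ | $O(V/s)$ | $\Omega(N(E+s))$ | $\tilde O(N(E+s))$ |
| 2D torus | $\tilde\Omega(\sqrt V/s)$ | $\tilde O(\sqrt V)$ | $\tilde\Omega(N(E+1)\sqrt V)$ | $\tilde O(N(E+s)\sqrt V)$ |
| Vertex-transitive, diameter $D_G$ | $\tilde\Omega(V/(sD_G))$ | $\tilde O(V/D_G)$ | $\tilde\Omega(N(E+1)D_G)$ | $\tilde O(N(E+s)D_G)$ |

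The message bounds match on the complete graph. In the other rows the terms in $E$ match, so the bounds are tight when $E+1=\Omega(s)$. Each tolerated crash costs about one extra crossing of the network per gradient step.

### 4.3 Cost w.r.t. wall-clock time

**Corollary 4.4.** *Suppose routes have at most $D_{\max}$ edges, each hop between non-faulty nodes takes time at most $d_1$, and non-faulty nodes answer each request within time $d_2$. Then the guarantee of Theorem 4.1 is met by time $\tilde O(N(D_{\max}d_1+d_2))$.*

*Proof.* See Appendix B.2. ∎

Braid does not need to know $d_1$ or $d_2$. Any $E$ nodes may be counted as faulty, so the $E$ slowest nodes do not affect this bound.

## 5 Resilience on General Graphs

Diameter does not determine the cost on a general graph, because all short paths may pass through a few nodes. The routing length determines it up to the following slack.

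**Theorem 5.1 (Every graph).** *There are $E'=O((E+1)s\Lambda^4)$ and $s'=O(s\Lambda^3)$ with the following property. Let $N\ge s'$. Suppose some zero-respecting algorithm is $E'$-resilient on $G$ against blind schedulers at heterogeneity $s'$, and sends at most $M$ messages in expectation. Then Braid, with a suitable routing, is $E$-resilient on $G$ at heterogeneity $s$, and its expected number of messages is*
$$\tilde O\Big(M\Big(1+\frac{s}{E+1}\Big)\Big).$$

*Proof.* With $c$ from Theorem 4.1 and $C$ from Theorem 4.2, set
$$\delta=\frac{c}{2s\Lambda^3},\qquad\varphi=\frac{\delta}{E+1},\qquad E'=\Big\lceil\frac{128\log_2V}{\varphi}\Big\rceil,\qquad s'=\frac C\delta.$$
Resilience forces $E'<V$, so $\delta\ge4/V$. Theorem 4.2(d), applied with $E'$ and $s'$, gives $M=\Omega(N(E+1)D(G;\varphi,\delta))$. A routing that attains $D(G;\varphi,\delta)$ satisfies the condition of Theorem 4.1, which gives the claim. ∎

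When $s$ is polylogarithmic, all the slack in this theorem is polylogarithmic.

## 6 Conclusions

Without a bound on delays, resilience to $E$ crashes has a cost at every step, whether or not a crash occurs. In messages, that cost is linear in $E$ and adds to the cost of heterogeneity. In gradients, it multiplies the noise term when delays can depend on the samples.

The results have limits. The lower bounds are for zero-respecting algorithms. On graphs of large diameter, the message bounds differ by a factor of up to $1+s/(E+1)$, and Theorem 5.1 compares against larger values of $E$ and $s$. Braid needs a routing computed in advance. Its constants and logarithmic factors are large, and we have not tested it experimentally.

## A Notation Table

| Symbol | Meaning |
|---|---|
| $V$, $E$ | Number of nodes; number of tolerated crashes |
| $N$, $s$, $\Lambda$ | $LF/\varepsilon^2$; $\zeta/\varepsilon$; $\log_2(4VNs)$ |
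| $D$, $\varphi$, $\delta$ | Mean length, node load and drop probability of a routing |
| $n_j$, $B_j$, $m_j$ | Number of slots, allowed missing inputs and batch size at level $j$ |
| $T$, $\rho$, $q$ | Number of steps; step length; number of closing Averages |

## B Proof of Theorem 4.1

We first analyze Average. We then show that every step completes, bound the estimation error, and sum the descent inequality.

### B.1 The averaging protocol

Call some slots *dead* and the others *live*. Live slots take all their steps, and links between live slots deliver all messages.

**Lemma B.1.** *Average$(n,B)$, with $n=2^h$, has the following properties.*

1. *Each gate reports at most $h^2$ times.*
2. *Every output is the mean of the inputs of at least $n-B$ slots.*
3. *If at most $e$ slots are dead and at most $B/6$ slots get no input, then all but $6e(h+1)n/B$ slots are live and eventually output.*
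4. *In a loose call, the diameter of the outputs is at most one third of the diameter of the inputs. This holds for each vector of the state separately.*

*Proof.* (1) Each report divides $\mu_{\rm last}$ by more than $1+1/h\ge2^{1/h}$. The count starts at $2^k\le2^{h-1}$, and zero is reported at most once.

(2) The two children cover disjoint subcubes. By induction, $z$ is a sum of $2^k-\mu$ distinct inputs.

(3) For $u\in Q(i,k)$, there is a unique gate path from $(u,0)$ to $(i,k)$. Call it *blocked* if it contains a gate of a dead slot. Let $a(i,k)$ count the $u\in Q(i,k)$ that have no input or a blocked path.

We claim that a live gate eventually has $\mu\le(1+1/h)^ka(i,k)$. This is clear for $k=0$. A dead child contributes at most $2^{k-1}$, which equals its value of $a$. A live child's latest report is at most $1+1/h$ times its current count, and that report eventually arrives. Adding the two contributions proves the claim.

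Let $\beta(i)$ count the blocked paths to $(i,h)$. If $\beta(i)\le B/6$, then $i$ is live, and its count eventually falls to at most $3(B/6+B/6)=B$. Each gate lies on exactly $n$ input–output paths, so $\sum_i\beta(i)\le e(h+1)n$. Markov's inequality gives (3).

(4) Let two outputs average over $S$ and $S'$, with $|S|\ge|S'|\ge3n/4$. The uniform distributions on these sets have total variation distance $|S\setminus S'|/|S|\le1/3$. ∎

### B.2 Parameters and completion of the steps

Set $J=\lceil\log_2s\rceil$ and $\rho=\varepsilon/(8L)$. Let $q$ be the least integer with
$$\gamma:=3^{-q}\le\frac{10^{-4}}{J+1}.$$
Let $n_0$ be the least power of two above $C_1\Lambda^4(E+s)$, and put $\ell=\log_2n_J$. Define
$$\lambda=\log_2\big(100(V+1)(T+\ell^2+\ell)\big),\qquad e_j=(2\ell+1)\big(6(E\varphi+\delta)n_j+(E+1)\lambda\big),$$
$$B_j=144(\ell+1)e_j,\qquad m_j=\max\Big\{1,\Big\lceil\frac{W_j\sigma^2}{n_j\gamma^2\varepsilon^2}\Big\rceil\Big\}.$$
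Here $W_j=1$ for blind schedulers and $W_j=B_j$ for full-information schedulers.

We have $1/\gamma=O(\Lambda)$, $\ell,\lambda=O(\Lambda+\log C_1)$ and $n_J\le2sn_0$. Hence
$$B_J/\gamma=O\big(\Lambda\ell^2[(E\varphi+\delta)sn_0+(E+1)\lambda]\big).$$
Choosing $C_1$ large, and then the constant $c$ of the theorem small, gives
$$n_0\ge B_J/\gamma\qquad\text{and}\qquad n_0\ge2s/\gamma^2.\tag{1}$$

For the analysis, draw all nodes $v_{t,i}$ and their paths in advance, and hide them from the scheduler until they are used.

**Lemma B.2 (Completion).** *With probability at least $0.99$, for every $t\le T$, all but $B_J/6$ core slots are hosted at non-faulty nodes and obtain a state for step $t$.*

*Proof.* Group the routes into families: the links of one cube in one direction, or the requests of one step. There are at most $T+\ell^2+\ell$ families. A family at level $j$ consists of at most $n_j$ independent routes between uniform endpoints.

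A sum of independent indicators with mean at most $\bar\mu$ exceeds $6\bar\mu+\lambda$ with probability at most $2^{-\lambda}$. So with probability at least $0.99$, every family at level $j$ has at most $6\delta n_j+\lambda$ drops, and at most $6\varphi n_j+\lambda$ routes through any one node.

Call a slot dead in step $t$ if its request, or one of its links in cube $j=j(t)$, is dropped or meets a faulty node. On the event above, at most $e_j$ slots are dead, whichever nodes are faulty.

We induct on $t$; the claim holds at $t=0$ since $e_J\le B_J/6$. In line 1, a subcube receives its state if its core slot has one and none of its slots is dead. By (1), at most $B_J/6+e_j\le n_0/24$ subcubes fail, so at most $n_j/24$ inputs are missing. Lemma B.1(3) now applies repeatedly:

- After the loose call, all but $B_j/6$ slots are live and have an output. Their requests are answered.
- After line 4, all but $n_j/24$ slots have an output.
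- After each call in line 6, all but $B_j/6\le n_j/24$ slots are live and have an output.

Since $B_j\le B_J$, the induction continues. ∎

The induction in Lemma B.1(3) advances one layer per link traversal. Under the hypotheses of Corollary 4.4, each step therefore adds $O(q\ell D_{\max}d_1+d_2)$ to the time by which these outputs exist. Together with B.4 below, this proves the corollary.

### B.3 Bounding the estimation error

Let $\bar x_t$ be the first copy of $x_t$ output by the last call of step $t-1$, with $\bar x_0=x_0$. From here on, a copy of $x_t$ means an output of that call or a later convex combination of such outputs.

If the copies of $x_t$ have diameter $d_t$, Lemma B.1(4) gives $d_{t+1}\le\gamma(d_t+2\rho)$. Therefore
$$d_t\le3\gamma\rho\qquad\text{and}\qquad\|\bar x_{t+1}-\bar x_t\|\le2\rho.\tag{2}$$

We treat both schedulers at once. For a blind scheduler, let $\mathcal S$ be generated by the hosts, routes, sampled nodes and the scheduler's coins. Braid's control flow never depends on vector values, so $\mathcal S$ determines all events and averaging weights. For a full-information scheduler, let $\mathcal S$ contain all randomness.

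Write $\|X\|_{\mathcal S}=\mathbb E[\|X\|^2\mid\mathcal S]^{1/2}$. Let $Z_t$ be the maximum of $\|g-\nabla f(\bar x_t)\|_{\mathcal S}$ over the copies $g$ of $g_t$ output in line 4. Quantities that belong to a step never reached are set to zero.

**Lemma B.3 (Estimation error).** $\ \mathbb E[Z_t^2]^{1/2}\le17\gamma(J+1)\varepsilon\le\varepsilon/500$.

*Proof.* Write $j=j(t)$, $n=n_j$, $B=B_j$ and $m=m_j$. Define
$$r(v)=\big(\nabla f_v-\nabla f\big)(\bar x_t)-\big(\nabla f_v-\nabla f\big)(\bar x_{t'}),$$
omitting the second term if $j=J$. Then $r$ has mean zero over the nodes. Also $\|r(v)\|\le2^j\varepsilon$, by (2) and smoothness if $j<J$, and by bounded diversity if $j=J$.

An output of line 4 averages over a set $S$ with $|S|\ge n-B\ge n/2$. Its error is the mean over $S$ of four terms.

*Inherited error.* Copies of $g_{t'}$ are convex combinations, with $\mathcal S$-measurable weights, of outputs from step $t'$. They contribute at most $Z_{t'}$. This term is absent if $j=J$.

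*Disagreement.* Replacing a slot's copies by $\bar x_t$ and $\bar x_{t'}$ costs at most $6L\gamma\rho\le\gamma\varepsilon$.

*Node sampling.* For every possible $S$,
$$\Big\|\frac1{|S|}\sum_{i\in S}r(v_{t,i})\Big\|\le\frac2n\Big\|\sum_{i<n}r(v_{t,i})\Big\|+\frac{2B\,2^j\varepsilon}{n}.$$
The function $r$ is determined when $\bar x_t$ appears, before any $v_{t,i}$ is revealed.So the right side has $L^2$ norm at most $2\varepsilon\sqrt{2^j/n_0}+2B\varepsilon/n_0$. By (1), this is at most $4\gamma\varepsilon$.

*Oracle noise.* For a blind scheduler, the noises are martingale differences given $\mathcal S$. Their mean over $S$ has $\|\cdot\|_{\mathcal S}\le2\sigma/\sqrt{nm}\le2\gamma\varepsilon$.

For a full-information scheduler, let $\nu_i(\tau)$ be the noise accumulated in request $i$ by time $\tau$. The output omits at most $B$ requests. So the noise summed over $S$ has norm at most
$$\sup_\tau\Big\|\sum_i\nu_i(\tau)\Big\|+\Big(B\sum_i\sup_\tau\|\nu_i(\tau)\|^2\Big)^{1/2}.$$
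By Doob's inequality, this has $L^2$ norm at most $(1+\sqrt B)\sqrt{8n\sigma^2/m}$. Dividing by $|S|$ gives at most $12\sigma\sqrt{B/(nm)}\le12\gamma\varepsilon$.

Each step thus adds at most $17\gamma\varepsilon$ in $L^2$ to the error of its parent, and $t$ has at most $J$ ancestors. ∎

### B.4 Descent and cost

The point $\bar x_{t+1}$ is a convex combination $\sum_a\omega_a(x^a-\rho g^a/\|g^a\|)$ over outputs of line 4. Put $Y_t=\sum_a\omega_a\|g^a-\nabla f(\bar x_t)\|$. Then $\mathbb EY_t\le\mathbb EZ_t\le\varepsilon/500$.

Smoothness, (2), and the inequality $\langle u,g/\|g\|\rangle\ge\|u\|-2\|g-u\|$ give
$$f(\bar x_{t+1})\le f(\bar x_t)-\rho\Big((1-3\gamma)\|\nabla f(\bar x_t)\|-2Y_t-\frac\varepsilon4\Big).$$
By Lemma B.2 and Markov's inequality, with probability at least $0.97$ all steps complete and $\frac1T\sum_tY_t\le\varepsilon/10$. On this event,
$$\frac{1-3\gamma}T\sum_{t<T}\|\nabla f(\bar x_t)\|\le\frac F{\rho T}+\frac\varepsilon5+\frac\varepsilon4\le0.7\varepsilon.$$
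Passing to arbitrary copies adds at most $3L\gamma\rho$. This proves the accuracy claim.

Counting the steps of each level gives
$$\sum_tn_{j(t)}\le(J+2)n_0T=\tilde O(N(E+s)).$$
In one step, each of the $O(\ell n_j)$ routes is used $O(q\ell^2)$ times, whatever the schedule. Each route has expected length at most $D$. This gives the message bound.

A step uses at most $2n_j+2W_j\sigma^2/(\gamma\varepsilon)^2$ gradients. Since $(E\varphi+\delta)n_0=\tilde O((E+s)/s)$, we have $\sum_tB_{j(t)}=\tilde O((E+1)N)$. Both gradient bounds follow. ∎

## C Proof of Theorem 4.2

### C.1 The hard instance

The variable $x$ consists of $K$ *links* $(z_k,y_k)\in\mathbb R^b\times\mathbb R$. Each node $v$ has an index $i(v)\in\{1,\dots,b\}$ and weights $a_{v,k}\in[0,\bar a]$ such that
$$\sum_{v:\,i(v)=i}a_{v,k}=V/b\qquad\text{for all }i,k.$$
Node $v$ *holds* link $k$ if $a_{v,k}>0$. Any set $U$ of at least $b$ nodes can be made the holders of a link, with $\bar a\le2V/|U|$, by splitting it evenly among the indices.

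**Lemma C.1.** *There is $c_0>0$ such that, if $\bar a\sqrt b\le c_0s$, some losses satisfy Assumptions 1 and 3 with $K\ge\max\{4,c_0N/(\bar a\sqrt b)\}$ and have the following properties.*

1. *If $y_K=0$, then $\|\nabla f(x)\|>\varepsilon$.*
2. *A call at $v$ can make a zero coordinate $z_{k,i}$ known only if $v$ holds link $k$, $i=i(v)$, and either $k=1$ or $y_{k-1}\ne0$. One call does so for at most one $k$.*
3. *A call can make a zero coordinate $y_k$ known only if more than $b/4$ coordinates of $z_k$ are non-zero.*

*Proof.* Let $\psi$ be $C^\infty$, equal to $0$ on $(-\infty,0]$, equal to $1$ on $[1,\infty)$, and with $\psi'>0$ in between. Let $\theta$ be odd and $C^\infty$, with $|\theta|\le2$, $0\le\theta'\le1$, $\theta'=1$ on $[-1,1]$, and $\theta'$ compactly supported. Put $y_0=3$, and define
$$w(y)=\tfrac12\min(y,0)^2-C_0\psi(y/4),\qquad H(z)=\psi\Big(\frac4b\sum_i\psi(2\sqrt b\,z_i)-1\Big),$$
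$$\Gamma_k(y)=\psi(y_{k-1}-2)\Big[1-\psi\Big(\sum_{l\ge k}\psi(y_l-1)\Big)\Big].$$
The constant $C_0$ is chosen below. The unscaled losses are
$$f_v=\sum_k\Big[\tfrac12\|z_k\|^2+w(y_k)-H(z_k)\big(2+\theta(y_k)\big)\Big]-\sqrt b\sum_ka_{v,k}\Gamma_k(y)\,\theta(z_{k,i(v)}).\tag{3}$$
In the average $f$, the last term becomes $-\sum_k\Gamma_k\kappa_k$, where $\kappa_k=b^{-1/2}\sum_i\theta(z_{k,i})$ and $|\kappa_k|\le\|z_k\|$.

*Regularity.* If $\Gamma_k>0$, then $y_{k-1}>2$, which makes every earlier $\Gamma$ zero. So at most one $\Gamma_k$ is non-zero at any point, and all derivatives of the others vanish there.

The inner sum in $\Gamma_k$ contributes to derivatives only where it is below $1$. There its gradient is bounded, because $\psi'^2\le2\|\psi''\|_\infty\psi$. Thus $\Gamma_k$ has gradient and Hessian bounded by absolute constants. The same holds for $H$ by direct differentiation.

Consequently, for some $C\ge1$, each $f_v$ is $C\bar a\sqrt b$-smooth, $\|\nabla f_v-\nabla f\|\le C\bar a\sqrt b$, and $f(0)-\inf f\le CK$. Properties 2 and 3 follow by differentiating (3) at a zero coordinate.

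*Large gradient.* Suppose $y_K=0$ and $\|\nabla f\|\le1/4$. We have
$$\partial_{z_{k,i}}f=z_{k,i}-(2+\theta(y_k))\,\partial_iH(z_k)-\Gamma_k\theta'(z_{k,i})/\sqrt b,\tag{4}$$
$$\partial_{y_k}f=w'(y_k)-H(z_k)\theta'(y_k)-\sum_l\kappa_l\,\partial_{y_k}\Gamma_l.\tag{5}$$
By (4), every $\|z_k\|$ is bounded by a constant independent of $C_0$. The last sum in (5) is therefore bounded by such a constant too. For $C_0$ large, (5) then excludes $y_k\in[1,3]$ for every $k\ge1$.

Let $k-1$ be the last index with $y_{k-1}\ge3$. Then $k\le K$, $y_k<1$ and $\Gamma_k=1$. Since $\partial_iH\ge0$, any coordinate with $z_{k,i}\le1/(2\sqrt b)$ has $\partial_{z_{k,i}}f\le-1/(2\sqrt b)$. There can be at most $b/4$ such coordinates, so $H(z_k)=1$. Now (5) gives $\partial_{y_k}f=w'(y_k)-\theta'(y_k)\le-1$, a contradiction.

*Scaling.* Use the losses $4\varepsilon R\,f_v(x/R)$, with $R=4\varepsilon C\bar a\sqrt b/L$. Take $K=\lfloor N/(16C^2\bar a\sqrt b)\rfloor$ and $c_0=1/(64C^2)$. Since $s\le N$, all the claims follow. ∎

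The schedulers below *freeze* nodes. A frozen node takes no events, and events at the other nodes are executed oldest first. The run is divided into phases, each of which ends as soon as $E+1$ nodes are frozen. They are then all released.

If a phase never ends, its at most $E$ frozen nodes are the faulty ones, so the run is legal. If all phases end, no node crashes.

### C.2 Gradients: items (a) and (b)

Take $b=1$ and $a_{v,k}=1$. The oracle replaces these weights by $\xi/\pi$, where $\xi$ is a fresh Bernoulli$(\pi)$ variable. It is unbiased, with variance at most $C\varepsilon^2(1-\pi)/\pi$. Set $\pi=\min\{1,C\varepsilon^2/\sigma^2\}$.

Every node is $0$-marked. A node becomes *$k$-marked* when it makes a call with $\xi=1$ while $(k-1)$-marked, or receives a message sent by a $k$-marked node. By Lemma C.1, only $k$-marked nodes know any coordinate of link $k$.

In phase $k=1,\dots,K$, freeze each node as soon as it becomes $k$-marked. No node is $k$-marked before this phase, and no $k$-marked node acts during it. So the phase requires $E+1$ calls with $\xi=1$.

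If some phase never ends, no non-faulty node knows $y_K$, and the algorithm fails. Hence all phases end with probability at least $0.9$. By Markov's inequality, the first $(E+1)K/(10\pi)$ calls contain $(E+1)K$ calls with $\xi=1$ with probability at most $0.1$. This proves (b).

With $\pi=1$, this scheduler is blind and gives the bound $cN(E+1)$. Without any freezing, $K$ calls with $\xi=1$ are still needed, which gives $cN\sigma^2/\varepsilon^2$. The larger of these two bounds proves (a).

### C.3 Heterogeneity: item (c) and the limit on $E$

From now on, gradients are exact. Split the nodes into halves $U_0$ and $U_1$. Write $U_k$ for $U_{k\bmod2}$, and let $U_k$ hold link $k$. Take $b=\lfloor\min\{(c_0s/6)^2,V/2\}\rfloor$ and a schedule without freezing.

Let $\tau_k$ be the first time any node knows $y_k$, with $\tau_0=0$. Before $\tau_k$, more than $b/4$ distinct nodes of $U_k$ must each reveal a coordinate of $z_k$. This takes more than $Kb/4$ calls in total.

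For $k\ge2$, each of these nodes knew $y_{k-1}$ without holding link $k-1$. It therefore received a coordinate of that link, which can only happen after $\tau_{k-2}$. The intervals $(\tau_{k-2},\tau_k]$ for even $k$ are disjoint, so at least $\lfloor K/2\rfloor b/4$ messages are sent. Since $Kb=\Omega(N\sqrt b)$, this proves (c).

If $E\ge CV/s$, take $b=1$ and let $E$ nodes hold all the links. Crashing them at the start defeats the algorithm.

### C.4 Messages: item (d)

A *barrier sequence* of length $M$ from $U$ to $U'$ consists of partitions of the nodes into $(P_a,S_a,O_a)$, and subsets $X_a\subseteq S_a$, for $a=1,\dots,M$, such that:

- **(B1)** no edge joins $P_a$ to $O_a$;
- **(B2)** $U\subseteq P_a\cup X_a$ and $U'\cap P_a=\emptyset$;
- **(B3)** $P_a\cup(S_a\setminus X_a)\subseteq P_{a+1}$ for $a<M$;
- **(B4)** $|X_a|\le(E+1)/2$.

Thus $S_a$ is a separator with near side $P_a$, and only nodes of $X_a$ can reappear in later separators.

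**Lemma C.2.** *Let $U_0,U_1$ be disjoint, with barrier sequences of length $M$ in both directions. Let $b=1$ and let $U_k$ hold link $k$. Then a blind scheduler forces, with probability at least $0.9$, a run without crashes that has at least $(K-1)M(E+1)/2$ messages. Moreover, $M\le V$.*

*Proof.* A node now becomes $k$-marked when it lies in $U_k$ and makes a call while $(k-1)$-marked, or when it receives a message sent by a $k$-marked node. Marks depend only on the pattern of events. Again, only $k$-marked nodes know any coordinate of link $k$.

Run phases $(k,a)$ in lexicographic order, for $1\le k<K$ and $a\le M$, using the sequence from $U_k$ to $U_{k+1}$. Freeze $X_a$ at the start of the phase. Freeze each node of $S_a\setminus X_a$ when it becomes $k$-marked.

During the phase, every $k$-marked node either lies in $P_a$, or lies in $S_a\setminus X_a$ and has been frozen since it was marked. Indeed, by (B2), calls create marks only in $P_a$. By (B1), messages from $P_a$ reach only $P_a\cup S_a$. By (B3), the property carries over to the next phase for the same link.

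By (B2), no node is therefore $(k+1)$-marked until phase $(k,M)$ ends. So success requires that all phases end.

By (B4), each phase marks at least $(E+1)/2$ nodes of $S_a\setminus X_a$, each through a message received in that phase. This gives the count. These sets are non-empty, and by (B3) they are disjoint for different $a$. Hence $M\le V$. ∎

If $U_0$ and $U_1$ are halves, then $P_1=U$, $S_1=U'$ and $X_1=\emptyset$ form a barrier sequence. This gives $cN(E+1)$ messages. It also proves (d) whenever the routing length there is below $128\log_2V$.

Otherwise, apply Lemma D.1 with $D$ equal to half the routing length. Its sets give $\bar a\le16/\delta$, so $K=\Omega(\delta N)$, and Lemma C.2 proves (d). If the routing length were infinite, $D$ could be taken large enough that $M>V$, contradicting Lemma C.2. ∎

## D Derivation of Barriers from Routings

**Lemma D.1.** *Let $4/V\le\delta\le1$, $\varphi=128\log_2V/(E+1)$ and $D\ge64\log_2V$. Suppose $G$ has no $(D,\varphi,\delta)$-routing. Then there are disjoint sets $U_0,U_1$, each of at least $\delta V/8$ nodes, with barrier sequences of length at least $D/(64\log_2V)$ in both directions.*

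*Proof.* Put $\Delta=1/(8\log_2V)$.

*Duality.* Routings over simple paths form a compact convex set, and their length, drop probability and loads are linear. For each routing, at least one of these quantities exceeds its allowed value. By the minimax theorem, there are weights $\omega_v\ge0$ with $\sum_v\omega_v\le1$ such that every routing satisfies
$$\frac{\text{length}}D+\frac{\text{drop probability}}\delta+\sum_v\omega_v\frac{\text{load of }v}{\varphi}>1.$$
Give node $v$ the cost $\chi_v=1/D+\omega_v/\varphi$. For $u\ne v$, let $d(u,v)$ be the least total cost of the nodes on a $u$–$v$ path, and put $d(u,u)=0$. This is a metric.

Route each pair along a cheapest path, and drop it if that path costs more than $1/\delta$. The inequality shows that more than a $\delta/2$ fraction of the pairs have cost above $1/2$. Pairs with $u=v$ make up at most a $\delta/4$ fraction. So at least a $\delta/4$ fraction have $d(u,v)>1/2$.

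*Two distant sets.* Suppose some ball of radius $1/8$ has at least $V/4$ nodes. Let $U_0$ be that ball, and let $U_1$ be the complement of the concentric ball of radius $1/4$. Every pair at distance above $1/2$ has an endpoint in $U_1$, so $|U_1|\ge\delta V/8$.

Otherwise, repeat the following on the remaining nodes. Pick a center, and take the least integer $a\ge0$ for which its ball of radius $(a+1)\Delta$ has at most twice as many nodes as its ball of radius $a\Delta$. Keep the inner ball as a cluster and remove the outer ball.

Here $a\le\log_2V$, so each cluster has radius at most $1/8$ and fewer than $V/4$ nodes. The clusters cover at least $V/2$ nodes and are more than $\Delta$ apart. They can therefore be grouped into two sets of at least $V/8$ nodes each.

In both cases, $d(U_0,U_1)\ge\Delta$.

*Barriers.* Fix a direction, from $U$ to $U'$. Let $p(v)$ be the least cost of a path from $U$ to $v$, including its endpoints. A threshold $r$ defines
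$$P=\{v:p(v)<r\},\qquad S=\{v:p(v)-\chi_v<r\le p(v)\}.$$
Let $O$ contain the remaining nodes. Call $v$ *wide* if $\chi_v>2/D$, and let $X$ be the wide nodes of $S$. Use the thresholds
$$r_a=\frac{2(a+\vartheta)}D,\qquad 1\le a\le M':=\lfloor\Delta D/2\rfloor-1,$$
where $\vartheta\in(0,1)$. They lie in $(2/D,\Delta)$, and $M'\ge\Delta D/4$.

Every neighbor $v$ of a node $u$ has $p(v)-\chi_v\le p(u)$, which gives (B1). We have $p(v)=\chi_v$ on $U$ and $p\ge\Delta$ on $U'$, which gives (B2). The spacing of the thresholds gives (B3), also for any subsequence.

The wide nodes have total cost at most $2/\varphi$. For uniform $\vartheta$,
$$\mathbb E\sum_a|X_a|\le\frac D\varphi=\frac{\Delta D(E+1)}{16}\le\frac{M'(E+1)}4.$$
So for some $\vartheta$, at least $M'/2\ge\Delta D/8$ thresholds satisfy (B4). Keep those. ∎

## E Derivation of the Bounds for Symmetric Topologies

Let $G$ be vertex-transitive with diameter $D_G$. Route each pair along a uniformly random shortest path. By symmetry all nodes have the same load, and the loads sum to the mean length. This is therefore a $(D_G+1,(D_G+1)/V,0)$-routing. Theorem 4.1 gives the two columns for Braid in Table 2.

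Balls of radius less than $D_G/2$ around two nodes at distance $D_G$ are disjoint and have equal size. By transitivity, at least half of all pairs are thus at distance at least $D_G/2$. So a routing that drops at most a quarter of the pairs has mean length at least $D_G/8$, and some node has load at least $D_G/(8V)$.

Theorem 4.2(d) with $\delta=1/4$ now gives $\Omega(N(E+1)D_G/\log V)$ messages. Finiteness of the routing length gives $E=O(V\log V/D_G)$.

For the torus, $D_G=\Theta(\sqrt V)$. For the complete graph, $D_G=1$, and the sharper entries follow from Theorem 4.2(c), Theorem 4.2(d) and the bound $E<CV/s$. ∎
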